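\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\Bin}{\mathrm{Bin}}
\allowdisplaybreaks

\title{Replicability of bootstrap percentile intervals for arbitrary statistics of independent data: finite-sample bounds with sharp exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bootstrap fails for many statistics, and its guarantees usually require smoothness, moments or a limiting distribution. We prove a guarantee that requires only independent observations. For every real-valued statistic, the percentile interval of nominal level $1-\alpha$ contains a non-random point $\theta_\alpha$, and intersects the interval from an independent repetition of the study, except with probabilities bounded by constant multiples of powers of $\alpha$. The point $\theta_\alpha$ need not be the parameter of interest, so the result controls variability and leaves room for bias. The bounds hold at every sample size $n$, with an extra term, exponentially small in $n$, for Efron's resampling scheme.

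We also determine the best possible powers, as explicit one-dimensional minima. For Efron's bootstrap, as $n\to\infty$ and then $\alpha\to0$, the worst-case probability of missing the best non-random target is $\alpha^{\kappa_1+o(1)}$ with $\kappa_1\approx0.352$, and that of two disjoint intervals is $\alpha^{\kappa_2+o(1)}$ with $\kappa_2\approx0.680$. When each observation is kept by a fair coin toss, the exponents are about $0.530$ and exactly $1$, and two intervals are disjoint with probability at most $4\alpha$. Counts of rare events attain these exponents. The explicit bounds apply the paired comparison behind Guan's permutation-augmented regression test to two copies of the data. The sharp exponents come from a new inequality for product measures.
\end{abstract}

\section{Introduction}

Suppose that a study reports an interval for $\beta$ in the regression
\begin{equation}\label{eq:model}
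y_i=x_i\beta+z_i^\top\eta+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The estimate may come from least squares, or from a long pipeline of imputation, outlier removal, variable selection and robust fitting. A common way to obtain the interval is to rerun the pipeline on resampled rows $X_i=(x_i,z_i,y_i)$ and report two percentiles of the results \cite{efron79}. We ask what this interval guarantees when nothing is known about the pipeline, and only the following is known about the data.

\begin{assumption}\label{ass}
The observations $X_1,\ldots,X_n$ are independent. They take values in arbitrary measurable spaces and need not be identically distributed.
\end{assumption}

For model \eqref{eq:model} with exchangeable errors, finite-sample guarantees have been obtained by designing new tests. These include the cyclic permutation test \cite{lei}, the residual permutation test \cite{wen}, and Guan's permutation-augmented linear model regression test, PALMRT \cite{guan}; see also \cite{li}. PALMRT compares two arrangements of the noise through a pair of statistics that can be computed under either arrangement. The tournament count used for the jackknife+ \cite{barber} then bounds its type I error by $2\alpha$. Part of Guan's motivation is that the resampling methods in everyday use have no guarantee of this kind.

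For the bootstrap, coverage of the true parameter cannot be guaranteed. It is inconsistent for extremes \cite{bickel}, heavy-tailed means \cite{athreya} and boundary parameters \cite{andrews}, and no method gives useful intervals for the mean of an unrestricted distribution \cite{bahadur}. Positive results accordingly restrict the problem. They require, for example, a limit law \cite{politis}, a stable statistic \cite{austern}, symmetry \cite{hartigan}, a bound on the median bias \cite{hulc}, or a statistic built from sample averages \cite{arlot,maillard}. Other bounds are stated in terms of the error of the bootstrap approximation itself \cite{paul}.

These obstructions leave open a more basic question. An interval can miss its parameter because it is systematically displaced. It can also miss because it is much narrower than its own movement from one sample to the next, so that repeated studies confidently contradict each other. Can the second kind of failure occur with a probability that stays large as the nominal level approaches one?

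Three lines of work come closest. The Efron--Stein inequality \cite{efronstein} shows that the jackknife variance estimate is conservative for essentially arbitrary statistics. This is a statement in expectation, and it does not say that the error bar from a particular sample is wide enough. Shah and Samworth \cite{shah} bound, for any selection rule, the probabilities that a half-sample selection frequency is near one or near zero. When the underlying selection probability is $1/2$, both bounds are at least $1/4$, however extreme the frequency. Huggins and Miller \cite{huggins} propose judging a method by the probability that its sets from two independent data sets overlap, and they study this criterion for bagged posteriors in particular classes of models. We adopt their criterion. Assumption-free results for bagging \cite{soloff} address a different perturbation, the removal of one observation.

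We show that the answer to the question is no, and we find the exact exponent of the worst case. Theorem~\ref{thm:explicit} gives explicit finite-sample bounds by applying Guan's paired comparison to a study and its replicate. Theorem~\ref{thm:sharp} gives upper and lower bounds with matching exponents for schemes that retain between $50\%$ and $65\%$ of the observations, a range containing half-sampling and Efron's bootstrap. Table~\ref{tab} summarizes the results. We know of no earlier bound for either event that holds for all statistics and tends to zero with $\alpha$.

\begin{table}[ht]
\centering\small
\caption{Worst cases over all statistics and all laws satisfying Assumption~\ref{ass}, at nominal level $1-\alpha$. An exponent $\kappa$ means a worst-case probability $\alpha^{\kappa+o(1)}$ as $n\to\infty$ and then $\alpha\to0$. Decimals are numerical values of the minima in \eqref{eq:kappa}. In the row for Efron's scheme, $o(1)$ refers to $n\to\infty$.}
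\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Bound for & Exponent for & Exponent for missing\\
 & disjoint intervals & disjoint intervals & the best fixed target\\\hline
Half-sampling & $4\alpha$ & $1$ & $0.530$\\\hline
Poisson & $2(2\alpha)^{1/(e-1)}$ & $0.680$ & $0.352$\\\hline
Efron & $2(2\alpha)^{1/(e-1)}+o(1)$ & $0.680$ & $0.352$\\\hline
Bayesian & none & $0$ & $0$\\\hline
\end{tabular}
\end{table}

\section{Percentile intervals and their target}

\subsection{Construction}

Write $X=(X_1,\ldots,X_n)$ and $[n]=\{1,\ldots,n\}$. A resample is described by a random vector $W$ of nonnegative weights, with support $S=\{i:W_i>0\}$. Let $T(X,W)$ be the statistic computed on that resample. Any internal randomization of the statistic is regarded as an extra component of $W$. Thus $T$ may be, for example, a draw from a posterior distribution fitted to the resample. All functions are assumed measurable.

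\begin{condition}\label{cond}
The weights are independent of $X$, the law of $S$ is invariant under permutations of $[n]$, and $T(x,W)$ depends on $x$ only through $x_S=(x_i)_{i\in S}$.
\end{condition}

This condition only describes what it means to recompute a statistic on a resample. Efron's bootstrap uses $W\sim\mathrm{Multinomial}(n;1/n,\ldots,1/n)$. The Poisson bootstrap uses independent $\mathrm{Poisson}(1)$ weights. By \emph{half-sampling} we mean independent $\mathrm{Bernoulli}(1/2)$ weights. We allow $T=\pm\infty$, for instance when a fit is undefined. Everything below commutes with an increasing bijection of $[-\infty,\infty]$ onto $[-1,1]$, so the proofs treat $T$ as finite.

Fix $\alpha\in(0,1)$ and an integer $B$ such that $k=\lfloor\alpha(B+1)/2\rfloor\ge1$. Compute $T$ on $B$ independent resamples. The \emph{percentile interval} is
\[
I=[L,U],
\]
where $L$ is the $k$th smallest and $U$ the $k$th largest of these $B$ values. Let $I'=[L',U']$ be the interval from an independent copy $X'$ of $X$, with fresh resamples. Define the non-random target
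\begin{equation}\label{eq:target}
\theta_\alpha=\inf\{t:\ \bP(L>t)\le\bP(U\le t)\}.
\end{equation}
This is the lower median of an endpoint of $I$ chosen by a fair coin. It recovers the usual parameter in regular problems: if $(L-\theta)/\sigma_n$ and $(U-\theta)/\sigma_n$ converge in law to $N(-z,1)$ and $N(z,1)$, then $\theta_\alpha=\theta+o(\sigma_n)$.

The resampling scheme enters our bounds only through the size of its support. For $\rho\in(0,1)$, set
\[
\Delta(\rho)=\max_{0\le j\le n}\big\{\bP(|S|>j)-\bP(\Bin(n,\rho)>j)\big\}\ \ge 0 .
\]
Half-sampling has $\Delta(1/2)=0$, and the Poisson bootstrap has $\Delta(1-1/e)=0$. For Efron's bootstrap and any $a>1$,
\begin{equation}\label{eq:efron}
\Delta(1-e^{-a})\le\bP(\mathrm{Poisson}(na)<n)\le e^{-n(a-1-\log a)} .
\end{equation}
Indeed, a $\mathrm{Poisson}(na)$ number of uniform draws from $[n]$ has support size $\Bin(n,1-e^{-a})$, and it contains the first $n$ draws whenever there are at least $n$ of them. The second inequality is the Chernoff bound.

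\subsection{An example separating bias from variability}

\begin{example}\label{ex}
Let the $X_i$ be uniform on $[0,1]$ and let $T$ be the largest observation in the resample. The interval never contains the endpoint $1$. Since $U\le\max_iX_i$, it contains the median of $\max_iX_i$ with probability at most $1/2$, at every level.

The interval is nevertheless informative. Under Efron's scheme with $n$ and $B$ large, it runs from the $m$th largest observation to the largest, where $m\approx\log(2/\alpha)$. It contains $1-a/n$ when the number of observations above that point, which is approximately $\mathrm{Poisson}(a)$, lies between $1$ and $m-1$. Taking $a=m/e$ gives a limiting miss probability of $\alpha^{1/e+o(1)}$. A fixed $a$ gives a limiting miss probability of at least $e^{-a}$ at all levels, while $a\gg m$ gives one close to $1$. So the target has to depend on $\alpha$.

Under the Bayesian bootstrap all weights are positive, and $I$ is the single point $\max_iX_i$. It misses every fixed point, and is disjoint from $I'$, with probability one. The guarantees below therefore depend on some observations being left out.
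\end{example}

\section{A finite-sample guarantee}

\begin{theorem}\label{thm:explicit}
Suppose Assumption~\ref{ass} and Condition~\ref{cond} hold. Let $\rho\in[1/2,1)$, $\gamma=(1-\rho)/\rho$ and $\epsilon=(2\alpha+\Delta(\rho))^\gamma$. Then $\bP(L>U')\le\epsilon$. Consequently,
\[
\bP(I\cap I'=\emptyset)\le2\epsilon,\qquad
\bP(\theta_\alpha\notin I)\le2\sqrt\epsilon,\qquad
\sup_t\ \bP(L>t)\,\bP(U\le t)\le\epsilon .
\]
\end{theorem}

The last inequality applies in particular when $t$ is the true parameter. If $\epsilon$ is small, the interval can miss it often on one side, but not on both sides.

\begin{corollary}\label{cor:uses}
In the setting of Theorem~\ref{thm:explicit}, the following hold.
\begin{enumerate}
\item[(i)] \emph{Observed error bars.} Let $\hat T$ be any finite point estimate computed from $X$, and put $e(X)=\max(|L-\hat T|,|U-\hat T|)$. Define $\hat T'$ and $e(X')$ in the same way for the second study. Then
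\[
\bP\big(|\hat T-\theta_\alpha|>e(X)\big)\le2\sqrt\epsilon,\qquad
\bP\big(|\hat T-\hat T'|>e(X)+e(X')\big)\le2\epsilon .
\]
\item[(ii)] \emph{Bootstrap support.} Let $T\in\{0,1\}$ record whether some conclusion is reached, and let $\Pi=\bP(T(X,W)=1\mid X)$. For $u\in[0,1/2]$,
\[
\bP(\Pi\ge1-u)\,\bP(\Pi\le u)\le(4u+\Delta(\rho))^\gamma .
\]
\item[(iii)] \emph{Comparing two regressions.} In model \eqref{eq:model}, suppose that for all $b$ and $h$, replacing each $y_i$ by $y_i+x_ib+z_i^\top h$ adds $b$ to $T$. Set $T=+\infty$ on resamples that do not identify $\beta$. Consider two independent studies with the same laws of $(x_i,z_i,\varepsilon_i)$, arbitrary coefficients $(\beta_1,\eta_1)$ and $(\beta_2,\eta_2)$, and intervals $I_1$ and $I_2$. Then $\{b:I_1\cap(I_2+b)\ne\emptyset\}$ contains $\beta_1-\beta_2$ with probability at least $1-2\epsilon$.
\end{enumerate}
\end{corollary}

Part (i) is a counterpart of the Efron--Stein inequality in which the error bar is the one actually observed and no moment is assumed. Part (ii) covers support values for phylogenies \cite{felsenstein} and selection frequencies for variables \cite{meinshausen}, when the resampled units are independent.

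\begin{proof}[Proof sketch of Theorem~\ref{thm:explicit}]
Pair $X_i$ with $X_i'$. Given the unordered pairs, the $2^n$ ways of assigning their members to the two studies are equally likely. For each assignment, compare the two studies using the same weights $W$. Swapping all pairs in the support of $W$ exchanges the two statistics. As in PALMRT, two assignments therefore observe the same comparison from opposite sides, and at most one wins it. If $L>U'$, the observed assignment wins nearly all of its comparisons. For half-sampling the opponent is uniform, and the tournament count applies. For other schemes the opponent is negatively correlated with the observed assignment, and reverse hypercontractivity supplies the required number of comparisons.
\end{proof}

\section{The exact worst-case exponents}

For $t\in[0,1]$ and $\lambda\in(0,1)$, define
\begin{align*}
d_\rho(t)&=t\log\frac t\rho+(1-t)\log\frac{1-t}{1-\rho},\\
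J_\lambda(t)&=\lambda t\log t-(\lambda t+1-\lambda)\log(\lambda t+1-\lambda),
\end{align*}
with $0\log0=0$. For $t\in[0,1)$, let $\tau(t)=-t\log t/(1-t)$. Set
\begin{equation}\label{eq:kappa}
\kappa_1(\rho)=\min_{0\le t<\rho}\frac{e^{\tau(t)-1}-\tau(t)}{d_\rho(t)},\qquad
\kappa_2(\rho)=\min_{0\le t<\rho}\frac{2J_{1/2}(t)}{d_\rho(t)} .
\end{equation}
Both numerators are positive and continuous on $[0,1)$, and $d_\rho(\rho)=0$, so the minima are attained and positive.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] There is a universal constant $C$ with the following property. Suppose Assumption~\ref{ass} and Condition~\ref{cond} hold, $\rho\in[1/2,0.65]$, and $\delta=\alpha+\Delta(\rho)\le1/2$. Then
\[
\bP(\theta_\alpha\notin I)\le\delta^{\kappa_1(\rho)}e^{C\sqrt{\log(1/\delta)}},\qquad
\bP(I\cap I'=\emptyset)\le\delta^{\kappa_2(\rho)}e^{C\sqrt{\log(1/\delta)}} .
\]
\item[(b)] Consider a sequence of schemes as in Condition~\ref{cond}, with $|S|/n\to\rho\in(0,1)$ in probability. There is $c=c(\rho)>0$ such that, for each $\alpha\le1/2$ and all sufficiently large $n$, each of the inequalities
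\[
\inf_\theta\bP(\theta\notin I)\ge\frac{c\,\alpha^{\kappa_1(\rho)}}{\log(1/\alpha)},\qquad
\bP(I\cap I'=\emptyset)\ge\frac{c\,\alpha^{\kappa_2(\rho)}}{\log(1/\alpha)}
\]
holds for some statistic of i.i.d.\ uniform observations and every $B$ with $k\ge1$. The statistic counts the distinct resampled observations in a fixed short interval.
\end{enumerate}
\end{theorem}

For a sequence of schemes, let
\[
\mathcal E_1(\alpha)=\limsup_{n\to\infty}\ \sup\ \inf_\theta\bP(\theta\notin I),\qquad
\mathcal E_2(\alpha)=\limsup_{n\to\infty}\ \sup\ \bP(I\cap I'=\emptyset).
\]
The suprema are over all laws satisfying Assumption~\ref{ass}, all statistics satisfying Condition~\ref{cond}, and all $B$ with $k\ge1$.

\begin{corollary}\label{cor:exact}
If $|S|/n\to\rho\in[1/2,0.65)$ in probability, then $\mathcal E_j(\alpha)=\alpha^{\kappa_j(\rho)+o(1)}$ as $\alpha\to0$, for $j=1,2$. This applies to half-sampling with $\rho=1/2$, where $\kappa_2=1$, and to the Poisson and Efron bootstraps with $\rho=1-1/e$.
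\end{corollary}

\begin{remark}
Numerically, $\kappa_1(1-1/e)\approx0.352$, attained near $t=0.07$. The sample maximum in Example~\ref{ex} has exponent $1/e\approx0.368$. The classical counterexample to the bootstrap is thus close to the worst case, but is not the worst case.
\end{remark}

Theorem~\ref{thm:sharp}(a) rests on the following inequality. It limits how often a rule that sees a random part of the data can be nearly unanimous in each of two opposite directions.

\begin{proposition}\label{prop:product}
Let Assumption~\ref{ass} hold and let $\rho\in[1/2,0.65]$. Let $R\subset[n]$ contain each index independently with probability $\rho$. Suppose $f(R,x)\in[0,1]$ depends on $x$ only through $x_R$, and put $\bar f(x)=\bE f(R,x)$. For $u\in(0,1)$, let $A=\{x:\bar f(x)\ge1-u\}$ and $A'=\{x:\bar f(x)\le u\}$. Then
\begin{align*}
\min\{\bP(X\in A),\bP(X\in A')\}&\le u^{\kappa_1(\rho)}e^{7\sqrt{\log(1/u)}},\\
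\bP(X\in A)\,\bP(X\in A')&\le u^{\kappa_2(\rho)}e^{14\sqrt{\log(1/u)}} .
\end{align*}
\end{proposition}

The proof again constructs a pair that the rule cannot tell apart. We build $Y\in A$ and $Y'\in A'$, one coordinate at a time, together with a set $R$ on which they agree. The rule must then depart from its usual answer for one of them. What remains is to show that $R$ is not too unlikely from the viewpoint of either $Y$ or $Y'$. Sequential couplings of conditioned product measures go back to Marton \cite{marton} and Dembo \cite{dembo}, and functions of the form $J_\lambda$ appear in Talagrand's convex hull inequalities \cite{talagrand}. The new step is a choice of coupling that controls two likelihood ratios at once with the optimal constant.

\section{Proofs of Theorems~\ref{thm:explicit} and~\ref{thm:sharp}}

We write $\Delta=\Delta(\rho)$ and begin with two reductions.

\begin{lemma}\label{lem:target}
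If $\min\{\bP(L>t),\bP(U\le t)\}\le\epsilon$ for all $t$, then $\bP(\theta_\alpha\notin I)\le2\epsilon$.
\end{lemma}
\begin{proof}
By right-continuity, $\bP(L>\theta_\alpha)\le\bP(U\le\theta_\alpha)$, so $\bP(L>\theta_\alpha)\le\epsilon$. For $t<\theta_\alpha$ we have $\bP(U\le t)<\bP(L>t)$, so $\bP(U\le t)\le\epsilon$. Letting $t\uparrow\theta_\alpha$ gives $\bP(U<\theta_\alpha)\le\epsilon$.
\end{proof}

\begin{lemma}\label{lem:support}
There is a random set $R$, defined jointly with $W$ and independently of the data, that contains each index independently with probability $\rho$ and satisfies $\bP(S\not\subset R)\le\Delta$.
\end{lemma}
\begin{proof}
Let $F_S$ and $F_N$ be the distribution functions of $|S|$ and $\Bin(n,\rho)$, so that $F_N\le F_S+\Delta$. Using $|S|$ and extra randomness, construct a uniform variable $V$ with $|S|=F_S^{-1}(V)$. Set $N=F_N^{-1}((V+\Delta)\bmod1)$, which is binomial. If $V+\Delta<1$, then $F_S(N)\ge F_N(N)-\Delta\ge V$, so $N\ge|S|$.

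When $N\ge|S|$, form $R$ by adding $N-|S|$ uniformly chosen indices to $S$. Otherwise let $R$ be a uniform set of size $N$. The law of $R$ is permutation invariant and its size is binomial, so it has the stated law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:uses}}

We use the following consequence of Borell's reverse hypercontractive inequality \cite{borell,mossel}. Let $s$ be uniform on $\{-1,1\}^n$. Let $\tilde s$ agree with $s$ independently in each coordinate with probability $(1+r)/2$, where $0\le r<1$. If two subsets $\mathcal A_1,\mathcal A_2$ of the cube each have uniform measure $\mu$, then
\begin{equation}\label{eq:reverse}
\bP(s\in\mathcal A_1,\ \tilde s\in\mathcal A_2)\ge\mu^{2/(1-r)} .
\end{equation}

\begin{proposition}\label{prop:paired}
Let $\psi(x,x')=\bP(T(x,W)\le T(x',W))$. In the setting of Theorem~\ref{thm:explicit}, $\bP(\psi(X,X')\le v)\le(2v+\Delta)^\gamma$ for all $v\ge0$.
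\end{proposition}
\begin{proof}
Fix $(x,x')$. For $s\in\{-1,1\}^n$, let $x^s_i=x_i$ if $s_i=1$ and $x^s_i=x_i'$ otherwise. Let $\mu(x,x')$ be the uniform measure of $\mathcal A=\{s:\psi(x^s,x^{-s})\le v\}$. Each $(X^s,X^{-s})$ has the law of $(X,X')$, so $\bP(\psi(X,X')\le v)=\bE\mu(X,X')$. It suffices to bound $\mu=\mu(x,x')$.

Draw $(W,R)$ as in Lemma~\ref{lem:support} and an independent uniform $s$. Obtain $s'$ by changing the signs of $s$ on $R$. Then $s'$ is also uniform and independent of $(W,R)$. Say that $s$ \emph{loses} if $T(x^s,W)\le T(x^{-s},W)$. On the event $S\subset R$, Condition~\ref{cond} gives
\[
T(x^{s'},W)=T(x^{-s},W),\qquad T(x^{-s'},W)=T(x^s,W),
\]
so at least one of $s$ and $s'$ loses. Hence
\begin{align*}
\bP(s\in\mathcal A,\ s'\in\mathcal A)
&\le\bP(s\in\mathcal A,\ S\not\subset R)+\bP(s\in\mathcal A,\ s\text{ loses})+\bP(s'\in\mathcal A,\ s'\text{ loses})\\
&\le(\Delta+2v)\mu .
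\end{align*}
The vector $-s'$ agrees with $s$ exactly on $R$. By \eqref{eq:reverse} with $r=2\rho-1$ and the sets $\mathcal A$ and $-\mathcal A$, the left side is at least $\mu^{1/(1-\rho)}$. Thus $\mu^{\rho/(1-\rho)}\le2v+\Delta$.
\end{proof}

Let $F$ and $F'$ be the conditional distribution functions of $T(X,W)$ and $T(X',W)$ given the data. Generating the resampled values by quantile transforms, we may write $L=F^{-1}(V)$ and $U'=(F')^{-1}(1-V')$. Here $V$ and $V'$ are uniform order statistics, independent of the data, each with mean $k/(B+1)\le\alpha/2$. For a fresh $W$, the conditional probabilities of $T(X,W)<L$ and of $T(X',W)>U'$ are at most $V$ and $V'$. Therefore $L>U'$ implies $\psi(X,X')\le V+V'$. Since $\gamma\le1$, Proposition~\ref{prop:paired} and Jensen's inequality give
\[
\bP(L>U')\le\bE\,(2V+2V'+\Delta)^\gamma\le(2\alpha+\Delta)^\gamma=\epsilon .
\]
Symmetry gives the bound for disjoint intervals. Independence gives $\bP(L>t)\bP(U\le t)\le\bP(L>U')$, and Lemma~\ref{lem:target} completes the proof of Theorem~\ref{thm:explicit}.

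In Corollary~\ref{cor:uses}, part (i) holds because every point of $I$ is within $e(X)$ of $\hat T$. For (ii), if the support is at least $1-u$ for $X$ and at most $u$ for $X'$, then $\psi(X,X')\le2u$, and Proposition~\ref{prop:paired} applies. For (iii), $I_1-\beta_1$ and $I_2-\beta_2$ are independent copies of the interval obtained when all coefficients are zero. \qed

\subsection{Proof of Proposition~\ref{prop:product}}

For $x\ge0$ and $s\in(0,1)$, put
\[
\phi(x)=x\log x-x+1,\qquad \phi_s(x)=\frac{(1-s)x+s-x^{1-s}}{s} .
\]
Both functions are convex, and both vanish at $1$ together with their first derivatives. We need two deterministic lemmas, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:saddle}
For each $\rho\in(0,1)$ there is $\lambda\in[1/2,1-1/e]$ such that $\kappa_1(\rho)\,d_\rho\le J_\lambda$ on $[0,\rho]$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\rho\in[1/2,0.65]$ and $\lambda\in[1/2,1-1/e]$, and suppose $d_\rho\le KJ_\lambda$ on $[0,\rho]$. Then $K\ge e\log2$. Moreover, there is a symmetric measurable function $r(p,q)\in[0,\min(p,q)]$ such that, for all $p,q\ge0$ and $s\in(0,1)$,
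\begin{equation}\label{eq:local}
p\,d_\rho\!\left(\frac{r(p,q)}{p}\right)\le\frac{Ke^{2s}}{1-s}\big\{(1-\lambda)\phi_s(p)+\lambda\phi_s(q)\big\}.
\end{equation}
The left side is read as $0$ when $p=0$.
\end{lemma}

We may assume that $\bP(X\in A)=e^{-M}$ and $\bP(X\in A')=e^{-M'}$ are positive. Fix $(\lambda,K)$ as in Lemma~\ref{lem:local}, and put
\[
y=\log(1/u),\qquad\bar M=\max\{(1-\lambda)M+\lambda M',\ (1-\lambda)M'+\lambda M\}.
\]
We prove that
\begin{equation}\label{eq:goal}
\bar M\ge y/K-7\sqrt y .
\end{equation}
The first assertion of the proposition then follows with $\lambda$ from Lemma~\ref{lem:saddle} and $K=1/\kappa_1$, because $\bar M\le\max(M,M')$. The second follows with $\lambda=1/2$ and $K=2/\kappa_2$. Inequality \eqref{eq:goal} is trivial for $y\le1$, so let $y>1$ and set $s=y^{-1/2}$.

\medskip\noindent\emph{Step 1: the coupling.}
Let $\pi_i$ be the law of $X_i$, and let
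\[
a_i(x_1,\ldots,x_i)=\bP\big((x_1,\ldots,x_i,X_{i+1},\ldots,X_n)\in A\big).
\]
Define $a_i'$ in the same way for $A'$. We construct $(Y_i,Y_i',\sigma_i)$ for $i=1,\ldots,n$, and call their joint law $\bQ$. Given the earlier coordinates, consider the probability densities with respect to $\pi_i$
\[
p_i(z)=\frac{a_i(Y_{<i},z)}{a_{i-1}(Y_{<i})},\qquad
q_i(z)=\frac{a_i'(Y'_{<i},z)}{a'_{i-1}(Y'_{<i})},
\]
and put $r_i(z)=r(p_i(z),q_i(z))$. With probability $\int r_i\,d\pi_i$, set $\sigma_i=1$ and draw $Y_i=Y_i'$ from the density proportional to $r_i$. Otherwise, set $\sigma_i=0$ and draw $Y_i$ and $Y_i'$ independently from the densities proportional to $p_i-r_i$ and $q_i-r_i$.

Given the past, $Y_i$ has density $p_i$ and $Y_i'$ has density $q_i$. Thus the denominators remain positive almost surely, and $Y\in A$, $Y'\in A'$. Telescoping gives
\begin{equation}\label{eq:telescope}
\sum_i\log p_i(Y_i)=M,\qquad\sum_i\log q_i(Y_i')=M'\qquad\bQ\text{-almost surely}.
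\end{equation}
With $R=\{i:\sigma_i=1\}$, we also have $f(R,Y)=f(R,Y')$.

\medskip\noindent\emph{Step 2: change of measure.}
Where $p_i(z)>0$, define
\[
\chi_i(1,z)=\frac{r_i(z)}{\rho\,p_i(z)},\qquad
\chi_i(0,z)=\frac{p_i(z)-r_i(z)}{(1-\rho)p_i(z)} .
\]
Put $\ell=\sum_i\log\chi_i(\sigma_i,Y_i)$, and define $\ell'$ in the same way from $q_i$ and $Y_i'$. For any function $g\ge0$,
\[
\bE_\bQ\!\left[\frac{g(\sigma_i,Y_i)}{\chi_i(\sigma_i,Y_i)}\,\Big|\,\text{past}\right]
\le\int\{\rho\,g(1,z)+(1-\rho)g(0,z)\}\,p_i(z)\,d\pi_i(z).
\]
The density $p_i$ depends on the past only through $Y_{<i}$. Applying this inequality for $i=n,n-1,\ldots,1$ gives the first of the following bounds, and the second is obtained in the same way:
\begin{equation}\label{eq:change}
\bE_\bQ\big[(1-f(R,Y))e^{-\ell}\big]\le\bE[1-\bar f(X)\mid X\in A]\le u,\qquad
\bE_\bQ\big[f(R,Y')e^{-\ell'}\big]\le u .
\end{equation}

\medskip\noindent\emph{Step 3: bounding both likelihood ratios.}
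Define the predictable quantities
\[
h_i=\int\phi_s(p_i)\,d\pi_i,\qquad c_i=\int p_i\,d_\rho(r_i/p_i)\,d\pi_i,
\]
and define $h_i'$ and $c_i'$ with $q_i$ in place of $p_i$. Put $b=(\log8)/s$. We have
\[
\bE_\bQ[p_i(Y_i)^{-s}\mid\text{past}]=\int p_i^{1-s}d\pi_i=1-sh_i\le e^{-sh_i}.
\]
Iterating and using \eqref{eq:telescope} gives $\bE_\bQ\exp\{s(\sum_ih_i-M)\}\le1$. By Markov's inequality,
\begin{equation}\label{eq:h}
\bQ\Big(\sum_ih_i>M+b\Big)\le\frac18 .
\end{equation}

Next, $0\le\chi_i\le3$ because $1/2\le\rho\le0.65$. A comparison of second derivatives shows that
\[
x^{1+s}\le1+(1+s)(x-1)+s(1+s)3^s\phi(x),\qquad0\le x\le3 .
\]
With weights $\rho$ and $1-\rho$, the average of $\chi_i(1,z)$ and $\chi_i(0,z)$ is $1$, and the average of their $\phi$-values is $d_\rho(r_i(z)/p_i(z))$. Hence
\begin{align*}
\bE_\bQ[\chi_i(\sigma_i,Y_i)^s\mid\text{past}]
&=\int\{\rho\,\chi_i(1,z)^{1+s}+(1-\rho)\chi_i(0,z)^{1+s}\}\,p_i(z)\,d\pi_i(z)\\
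&\le\exp\{s(1+s)3^sc_i\}.
\end{align*}
Iteration and Markov's inequality now give
\begin{equation}\label{eq:l}
\bQ\Big(\ell>(1+s)3^s\sum_ic_i+b\Big)\le\frac18 .
\end{equation}

The primed versions of \eqref{eq:h} and \eqref{eq:l} hold as well. Integrating \eqref{eq:local}, and using the symmetry of $r$, we obtain
\[
c_i\le\frac{Ke^{2s}}{1-s}\{(1-\lambda)h_i+\lambda h_i'\},\qquad
c_i'\le\frac{Ke^{2s}}{1-s}\{(1-\lambda)h_i'+\lambda h_i\}.
\]
Therefore, with $\bQ$-probability at least $1/2$,
\[
\max(\ell,\ell')\le\Lambda:=K_s(\bar M+b)+b,\qquad\text{where }K_s=K\,\frac{(1+s)3^se^{2s}}{1-s}.
\]

\medskip\noindent\emph{Step 4: conclusion.}
Integrate the identity $1=(1-f(R,Y))+f(R,Y')$ over the event $\max(\ell,\ell')\le\Lambda$. By \eqref{eq:change}, $1/2\le2ue^\Lambda$, that is, $\Lambda\ge y-\log4$. We have $1\ge K/K_s\ge1-5.1s$ and $1/K\le0.531$. It follows that
\[
\bar M\ge\frac{y-\log4-b}{K_s}-b\ge\frac yK-2.71\,sy-0.74-\frac{3.19}{s}\ge\frac yK-7\sqrt y .
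\]
This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:exact}}

\emph{Upper bounds.} Taking $t=0$ in \eqref{eq:kappa} shows that $\kappa_1,\kappa_2\le1$. Let $y=\log(1/\delta)\ge\log2$, $v=8\alpha y$ and $u=8\delta y$, so that $u\ge v+\Delta$. If $u\ge1$, then $y$ is bounded by a universal constant, and the claims hold for large $C$. Assume $u<1$.

Fix $t$. With $(W,R)$ as in Lemma~\ref{lem:support}, put
\[
f(R,x)=\bP\big(T(x,W)>t,\ S\subset R\mid R\big).
\]
This depends on $x$ only through $x_R$, and $1-F(t)-\Delta\le\bar f(X)\le1-F(t)$. In the notation of Proposition~\ref{prop:product}, $F(t)\le v$ implies $X\in A$, and $1-F(t)\le v$ implies $X\in A'$.

The event $L>t$ means that fewer than $k$ resampled values are at most $t$. Since $Bv\ge8ky\ge2k$, the Chernoff bound shows that, when $F(t)>v$, its conditional probability is at most $e^{-Bv/8}\le\delta$. The same reasoning applies to $U\le t$. Hence
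\[
\bP(L>t)\le\bP(X\in A)+\delta,\qquad\bP(U\le t)\le\bP(X\in A')+\delta .
\]
By Proposition~\ref{prop:product}, there is a universal $C'$ such that, for all $t$,
\[
\min\{\bP(L>t),\bP(U\le t)\}\le\delta^{\kappa_1}e^{C'\sqrt y},\qquad
\bP(L>t)\,\bP(U\le t)\le\epsilon':=\delta^{\kappa_2}e^{C'\sqrt y}.
\]
The first bound and Lemma~\ref{lem:target} give the coverage statement.

For the other statement we may assume $\epsilon'<1$. Let $H$ be the distribution function of $U'$. The variable $H(U')$ is stochastically at least uniform, so
\[
\bP(L>U')\le\bE\min\{1,\epsilon'/H(U')\}\le\epsilon'\{1+\log(1/\epsilon')\}\le(1+y)\epsilon' .
\]
Doubling this bound and enlarging the constant proves (a).

\medskip\noindent\emph{Lower bounds.} Let $t$ be the minimizer for the relevant exponent in \eqref{eq:kappa}. Put
\[
m=\left\lceil\frac{\log(16/\alpha)}{d_\rho(t)}\right\rceil,\qquad j=\lfloor tm\rfloor .
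\]
For a constant $\nu>0$ chosen below, let $T(X,W)$ be the number of $i\in S$ with $X_i\le m\nu/n$. The number $N$ of such indices in the whole sample converges in law to $\mathrm{Poisson}(m\nu)$.

If $N=j$, then $U\le j$. If $N=m$, the conditional law of $T$ converges to $\Bin(m,\rho)$, because $S$ is permutation invariant and $|S|/n\to\rho$. The Chernoff bound gives $\bP(\Bin(m,\rho)\le j)\le e^{-md_\rho(t)}\le\alpha/16$. So for large $n$, $F(j)\le\alpha/8$ on the event $N=m$. Since $k\ge\alpha B/4$, Markov's inequality gives $\bP(L\le j\mid X)\le BF(j)/k\le1/2$ on that event.

Write $D(a)=a\log(a/\nu)-a+\nu$. By Stirling's formula, for large $n$,
\[
\bP(L>j)\ge\tfrac12\bP(N=m)\ge\frac{c_0}{\sqrt m}e^{-mD(1)},\qquad
\bP(U\le j)\ge\bP(N=j)\ge\frac{c_0}{\sqrt m}e^{-mD(t)},
\]
where $c_0>0$ depends only on $t$ and $\nu$.

Any $\theta\le j$ is missed when $L>j$, and any $\theta>j$ is missed when $U\le j$. The choice $\nu=e^{\tau(t)-1}$ gives $D(1)=D(t)=e^{\tau(t)-1}-\tau(t)=\kappa_1d_\rho(t)$, which proves the first inequality in (b). Also, $\bP(I\cap I'=\emptyset)\ge\bP(L>j)\bP(U\le j)$. The choice $\nu=(1+t)/2$ gives $D(1)+D(t)=2J_{1/2}(t)=\kappa_2d_\rho(t)$, which proves the second.

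\medskip\noindent\emph{The corollary.} If $|S|/n\to\rho$, the law of large numbers gives $\Delta(\rho')\to0$ for every $\rho'>\rho$. Each $\kappa_j$ is continuous on $[1/2,0.65]$. Indeed, $1/\kappa_j(\rho)$ is the maximum over $t\in[0,0.65]$ of the jointly continuous function $d_\rho(\min(t,\rho))$ divided by the corresponding numerator in \eqref{eq:kappa}. Apply (a) with $\rho'\in(\rho,0.65]$, and let $n\to\infty$, $\alpha\to0$ and $\rho'\downarrow\rho$, in that order. Part (b) gives the matching lower bound. Finally, $\kappa_2(1/2)\le1$ as noted above, while (b) and the bound $4\alpha$ from Theorem~\ref{thm:explicit} force $\kappa_2(1/2)\ge1$. \qed

\section{Discussions}

For independent observations, a percentile interval of high nominal level accounts for its own sampling variability, whatever statistic produced it. What it cannot detect is the distance from $\theta_\alpha$ to the parameter of interest. Any bound on that distance turns our results into coverage of the parameter after widening the interval, and in Corollary~\ref{cor:uses}(iii) the distance cancels.

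The choice of scheme matters in the worst case. Two independent intervals that each cover a common point with probability $1-\alpha$ are disjoint with probability at most $2\alpha$. Half-sampling meets this benchmark within a factor of two for every statistic. Efron's scheme does not meet it within any constant factor, since its exponent $\kappa_2$ is at most $\log2$.

The results have limits. At $\alpha=0.05$, the explicit bounds for half-sampling are $0.2$ for disjoint intervals and about $0.63$ for missing $\theta_\alpha$, and the explicit coverage bound for Efron's scheme is uninformative. Theorem~\ref{thm:sharp} identifies the exponents, but the worst case at a fixed conventional level remains open. We have proved the sharp upper bound only for $1/2\le\rho\le0.65$, although Theorem~\ref{thm:explicit} applies to all $1/2\le\rho<1$. Finally, independence cannot be weakened to exchangeability, the assumption under which PALMRT is valid. If all observations equal one continuous random variable, Efron's interval for the mean is a single random point.

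\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:saddle}}

Fix $t<1$, and write $m=1-\lambda(1-t)$ and $\nu=e^{\tau(t)-1}$. The function $\lambda\mapsto J_\lambda(t)$ is concave, with derivative $(1-t)(\log m+1-\tau(t))$. It is maximized when $m=\nu$, and its maximum is $\nu-\tau(t)$.

The number $\nu$ is the geometric mean $\exp\bE\log(t+(1-t)V)$, where $V$ is uniform on $[0,1]$. The geometric mean is superadditive and is at most the arithmetic mean, so
\[
t+(1-t)/e\le\nu\le(1+t)/2 .
\]
The maximizing $\lambda$ therefore lies in $[1/2,1-1/e]$, and
\[
\kappa_1(\rho)=\inf_{0\le t<\rho}\ \max_{1/2\le\lambda\le1-1/e}\ \frac{J_\lambda(t)}{d_\rho(t)} .
\]

The ratio is continuous, and it is concave in $\lambda$. We check that it is quasi-convex in $t$. For $c>0$, let $g=J_\lambda-c\,d_\rho$. Then
\[
t\,g''(t)=\frac{\lambda(1-\lambda)}{\lambda t+1-\lambda}-\frac c{1-t}
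\]
is decreasing. So for some $t_0\in[0,\rho]$, $g$ is convex on $[0,t_0]$ and concave on $[t_0,\rho]$. Also $g(\rho)>0$. Suppose $g(t_1)\le0$ and $g(t_2)\le0$ with $t_1<t_2<\rho$. If $t_2\le t_0$, convexity gives $g\le0$ on $[t_1,t_2]$. If $t_2>t_0$, concavity and $g(\rho)>0$ give $g\le0$ on $[t_0,t_2]$, and convexity then covers $[t_1,t_0]$ when $t_1<t_0$. Thus the sublevel sets of the ratio are intervals.

Sion's minimax theorem allows the infimum and the maximum to be exchanged, since both domains are convex and the domain of $\lambda$ is compact. A maximizing $\lambda$ has the required property. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

Put $D_0=d_\rho(0)=-\log(1-\rho)$ and $D_1=d_\rho(1)=-\log\rho$. Then $D_1\le D_0$, and $d_\rho\le D_0$ on $[0,1]$. We have $J_\lambda(0)=-(1-\lambda)\log(1-\lambda)\le1/e$, and $\lambda/\log(1/(1-\lambda))$ is decreasing in $\lambda$. The hypothesis at $t=0$ therefore gives
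\begin{equation}\label{eq:K}
K\ge eD_0\ge e\log2,\qquad K\lambda(1-\lambda)\ge(1-1/e)D_0 .
\end{equation}

\noindent\emph{Step 1: lower bounds on $J$.}
Let $\omega\in(0,1)$ and $m=\omega t+1-\omega$. Then $J_\omega(t)$ equals $\omega(1-\omega)(1-t)^2$ times the second divided difference of $x\log x$ at $t,m,1$. By the Hermite--Genocchi formula, this divided difference is $\frac12\bE(1/\xi)$, where $\xi$ is a uniformly random convex combination of $t,m,1$. Jensen's inequality gives
\[
J_\omega(t)\ge\frac{3\,\omega(1-\omega)(1-t)^2}{2(t+m+1)} .
\]
For $\omega=\lambda$ we have $m\le(1+t)/2$. For $\omega=1-\lambda$ we have $m\le1-(1-t)/e$. Together with \eqref{eq:K}, these yield
\begin{equation}\label{eq:Jlow}
KJ_\lambda(t)\ge(0.795)^2D_0\frac{(1-t)^2}{1+t},\qquad
KJ_{1-\lambda}(t)\ge0.6\,D_0\frac{(1-t)^2}{1+t},\qquad\tfrac14\le t\le1 .
\end{equation}
The first uses $1-1/e>(0.795)^2$. The second uses the linear inequality
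\[
1.5(1-1/e)(1+t)\ge0.6\{(1+1/e)t+2-1/e\},
\]
which holds for $t\ge1/4$.

\medskip\noindent\emph{Step 2: upper bounds on $d_\rho$.}
By Taylor's formula,
\[
\frac{d_\rho(x)}{(x-\rho)^2}=\int_0^1(1-v)\,d_\rho''(\rho+v(x-\rho))\,dv,\qquad d_\rho''(x)=\frac1{x(1-x)} .
\]
This ratio is convex in $x$, and it is increasing on $[\rho,1]$. Its value at $0$ is $D_0/\rho^2$, and its value at $\rho$ is $1/(2\rho(1-\rho))$. The former is the larger, because $-2(1-\rho)\log(1-\rho)-\rho$ is concave in $\rho$, zero at $0$ and positive at $0.65$. Hence
\begin{equation}\label{eq:dup}
d_\rho(x)\le D_0\frac{(\rho-x)^2}{\rho^2}\quad(x\le\rho),\qquad
d_\rho(x)\le D_1\frac{(x-\rho)^2}{(1-\rho)^2}\quad(x\ge\rho).
\end{equation}

\noindent\emph{Step 3: the matching rule.}
We construct $\varrho(t)\in[0,t]$, for $t\in[0,1]$, such that
\begin{equation}\label{eq:two}
d_\rho(\varrho(t))\le KJ_\lambda(t),\qquad t\,d_\rho(\varrho(t)/t)\le KJ_{1-\lambda}(t).
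\end{equation}

For $t\le1/4$, take $\varrho(t)=t$. The first inequality is the hypothesis. For the second, $J_{1-\lambda}$ is decreasing on $[0,1]$, so \eqref{eq:Jlow} gives
\[
KJ_{1-\lambda}(t)\ge KJ_{1-\lambda}(1/4)\ge0.27D_0\ge tD_1 .
\]

For $t>1/4$, put
\[
r_-=\rho-\frac{0.795\,\rho(1-t)}{\sqrt{1+t}},\qquad
r_+=\rho t+\frac{0.647\,\rho(1-t)\sqrt t}{\sqrt{1+t}},\qquad
\varrho(t)=\min(t,r_-).
\]
Clearly $\rho t\le r_-\le\rho$. Also $r_-\le r_+$, because $0.795+0.647\sqrt t\ge\sqrt{1+t}$ on $[1/4,1]$. To verify this last inequality, note that its right side is convex in $\sqrt t$, and that it holds at both endpoints: $1.1185>\sqrt{1.25}$ and $1.442>\sqrt2$.

If $\varrho(t)=r_-$, the first inequality in \eqref{eq:two} follows from \eqref{eq:dup} and \eqref{eq:Jlow}. If $\varrho(t)=t$, then $t\le\rho$ and it is again the hypothesis. For the second inequality, $\rho t\le\varrho(t)\le r_+$, so \eqref{eq:dup} gives
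\[
t\,d_\rho(\varrho(t)/t)\le\frac{D_1(r_+-\rho t)^2}{t(1-\rho)^2}
=(0.647)^2\,\frac{\rho^2D_1}{(1-\rho)^2D_0}\cdot D_0\frac{(1-t)^2}{1+t}.
\]
The function $-x^2\log x$ is at most $1/(2e)$, and it is increasing on $(0,1/2]$. Thus $\rho^2D_1\le1/(2e)<0.184$ and $(1-\rho)^2D_0\ge-(0.35)^2\log0.35>0.1286$. Since $(0.647)^2\times0.184/0.1286<0.6$, the second inequality in \eqref{eq:two} follows from \eqref{eq:Jlow}.

Now define $r(0,0)=0$, and otherwise
\[
r(p,q)=\max(p,q)\;\varrho\!\left(\frac{\min(p,q)}{\max(p,q)}\right).
\]
For $0\le a\le b$ with $b>0$,
\[
b\,J_\omega(a/b)=\omega\phi(a)+(1-\omega)\phi(b)-\phi(\omega a+(1-\omega)b)\le\omega\phi(a)+(1-\omega)\phi(b).
\]
Use the first inequality in \eqref{eq:two} when $p\ge q$, and the second when $p<q$. In both cases,
\begin{equation}\label{eq:phi}
p\,d_\rho(r(p,q)/p)\le K\{(1-\lambda)\phi(p)+\lambda\phi(q)\}.
\end{equation}

\noindent\emph{Step 4: replacing $\phi$ by $\phi_s$.}
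Let $C_s=e^{2s}/(1-s)$. On $(0,e^2]$ we have $\phi''(x)=1/x\le e^{2s}x^{-1-s}=C_s\phi_s''(x)$, and so $\phi\le C_s\phi_s$ on $[0,e^2]$. Thus \eqref{eq:phi} implies \eqref{eq:local} when $\max(p,q)\le e^2$.

Suppose instead that $x=\max(p,q)>e^2$. By convexity, $\phi_s(x)/x$ is increasing for $x\ge1$, so $C_s\phi_s(x)\ge x\,\phi(e^2)/e^2\ge x$. Since $\min(\lambda,1-\lambda)\ge1/e$ and $K\ge eD_0$, the right side of \eqref{eq:local} is at least $D_0x$. The left side is at most $D_0p\le D_0x$. \qed

\end{document}
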